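# The gradient complexity of underdamped Langevin dynamics in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many gradient evaluations are needed for strong approximation of the underdamped Langevin diffusion (ULD) when the potential is strongly convex and its first $k$ derivatives are Lipschitz continuous. For each $k$, the answer holds jointly in the dimension $d$ and the accuracy $\varepsilon$. The lower bound applies to every adaptive randomised method, even one that knows the whole Brownian path. When $d^{-1/4}\le\varepsilon\le1$, the cost is $d^{1/3}/\varepsilon^{2/3}$ however smooth the potential is. At higher accuracy, it is $d^{2/5}/\varepsilon^{2/5}$ for a Lipschitz Hessian and $d^{3/7}/\varepsilon^{2/7}$ for a Lipschitz third derivative. For smoother potentials, the optimal error passes through a sequence of dimension-dependent order barriers, caused by the tensor rank of the moments of the trajectory. In particular, a cost of $\sqrt d/\varepsilon^{1/p}$ is attainable if and only if $p\le\min(k+\frac12,\frac{17}4)$.

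## 1. Introduction

A standard way of sampling from a density proportional to $e^{-f(x)}$ on $\mathbb R^d$ is to discretise the underdamped Langevin diffusion (ULD),

$$dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-u\nabla f(x_t)\,dt+\sqrt{2\gamma u}\,dW_t, \tag{1}$$

whose stationary law is $\pi_f\propto\exp(-f(x)-|v|^2/2u)$. The cost of a discretisation is the number of times it evaluates $\nabla f$. Its accuracy is often measured by the strong error, which is the $\mathbb L_2$ distance to a stationary solution driven by the same Brownian motion. This error bounds the 2-Wasserstein sampling error and controls the variance of multilevel estimators.

Schemes analysed in this way include the exponential Euler method (Cheng et al., 2018; Dalalyan and Riou-Durand, 2020), the randomised midpoint method (Shen and Lee, 2019), the UBU splitting (Sanz-Serna and Zygalakis, 2021) and the shifted ODE (Foster et al., 2021). Scott et al. (2025) introduced the gradient-only QUICSORT method. For $k=1,2,3$, they proved that its error with step size $h$ is $O(d^{k/2}h^k)$ when the first $k$ derivatives of $f$ are Lipschitz continuous. This gives the costs $\sqrt d/\varepsilon$, $\sqrt d/\varepsilon^{1/2}$ and $\sqrt d/\varepsilon^{1/3}$.

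These estimates raise two questions. Is the extra factor of $\sqrt d$ in the error for each order unavoidable? And does the sequence of costs continue for smoother potentials? We answer both by finding the smallest error that any method can achieve.

**Definition 1 (Minimal error).** Fix $k\ge1$, $0<m<M_1$, positive constants $M_2,\dots,M_k,u,T$ and $\gamma\ge2\sqrt{uM_1}$. Let $\mathcal F_{k,d}$ be the set of $m$-strongly convex $f:\mathbb R^d\to\mathbb R$ such that $\nabla^jf$ is $M_j$-Lipschitz in operator norm for $1\le j\le k$.

A *method with budget $N$* is given $(x_0,v_0)\sim\pi_f$, the whole path $W$ and an independent random seed. It evaluates $\nabla f$ at up to $N$ points, each a measurable function of these inputs and the earlier values, and returns $\widehat x$. We set

$$e_k(d,N):=\inf_{\text{methods}}\ \sup_{f\in\mathcal F_{k,d}}\|\widehat x-x_T\|_{\mathbb L_2}.$$

Define the rate $\mathcal R=\mathcal R_k(d,N)$ by $\mathcal R:=\sqrt d\,N^{-3/2}$ when $N\le\sqrt d$, and otherwise by

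$$\mathcal R:=\max\Bigg\{\frac{d^{k/2}}{N^{k+1/2}},\ \max_{\substack{2\le q\le k\\ N\ge d^{\,q-3/2}}}\frac{d^{(3q^2-7q+6)/4}}{N^{(3q+1)/2}}\,\min\Big(1,\frac{d^{\,q-1/2}}{N}\Big)^{k-q}\Bigg\}. \tag{2}$$

**Theorem 2 (Gradient complexity of ULD).** There is a constant $C$, not depending on $d$ or $N$, such that for all $d,N\ge1$,

$$\frac{\mathcal R_k(d,N)}{C\log^C(3dN)}\ \le\ e_k(d,N)\ \le\ C\log^C(3dN)\,\mathcal R_k(d,N).$$

Moreover, a method using $N$ evaluations per time interval of length $T$ attains the upper bound at every time $t\ge0$.

**Corollary 3.** Let $0<\varepsilon\le1$. Up to powers of $\log(3d/\varepsilon)$, the following hold.

1. If $\varepsilon\ge d^{-1/4}$, the optimal cost is $d^{1/3}/\varepsilon^{2/3}$ for every $k$.
2. If $\varepsilon\le d^{-1/4}$ and $k\le3$, the optimal cost is $d^{k/(2k+1)}/\varepsilon^{2/(2k+1)}$.
3. A cost of $\sqrt d/\varepsilon^{1/p}$ is attainable for all $d$ and $\varepsilon$ if and only if $p\le\min(k+\frac12,\frac{17}4)$.

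| Lipschitz derivatives | QUICSORT | Shifted ODE (exact ODE solves) | Optimal number of gradients |
|---|---|---|---|
| $k=1$ | $\sqrt d/\varepsilon$ | $d^{1/3}/\varepsilon^{2/3}$ | $d^{1/3}/\varepsilon^{2/3}$ |
| $k=2$ | $\sqrt d/\varepsilon^{1/2}$ | $d^{2/5}/\varepsilon^{2/5}$ | $\min(d^{1/3}/\varepsilon^{2/3},\ d^{2/5}/\varepsilon^{2/5})$ |
| $k=3$ | $\sqrt d/\varepsilon^{1/3}$ | $\sqrt d/\varepsilon^{1/3}$ | $\min(d^{1/3}/\varepsilon^{2/3},\ d^{3/7}/\varepsilon^{2/7})$ |

*Table 1: Cost of reaching strong error $\varepsilon$, omitting logarithms.*

The inner maximum in (2) matters once $k\ge4$. Its first two terms show that no amount of smoothness brings the error below $dN^{-7/2}$ when $d^{1/2}\le N\le d^{3/2}$, or below $d^3N^{-5}$ when $d^{3/2}\le N\le d^{5/2}$. For $k=4$, the optimal error is successively

$$d^{1/2}N^{-3/2},\qquad d^2N^{-9/2},\qquad dN^{-7/2},\qquad d^4N^{-11/2},\qquad d^2N^{-9/2},$$

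with transitions at $N=d^{1/2},d,d^{3/2},d^2$. Order barriers of the type found by Clark and Cameron (1980) come from missing information about $W$. Here $W$ is known, and the barriers come from observing $f$ through its gradient.

The closest earlier result is that of Cao et al. (2021). For $k=1$ and a fixed initial condition, they proved that the rate $\sqrt d\,N^{-3/2}$ of Shen and Lee (2019) is optimal. Their potentials are separable, and separable potentials cannot force an error much above $\sqrt d\,N^{-k-1/2}$. The exponent $k+\frac12$ is classical in fixed dimension for randomised quadrature and ODEs (Bakhvalov, 1959; Heinrich and Milla, 2008).

Foster et al. (2021) conjectured that their first two costs in Table 1 could be retained with a randomised ODE solver. Corollary 3 attains these costs by a different algorithm. Paulin and Whalley (2024) showed that the proof of the $\sqrt d\,h^2$ bound for UBU requires a stronger norm on $\nabla^3f$. By Theorem 2, no method has this strong error under operator norm assumptions.

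Sampling without following a prescribed trajectory can be cheaper. High-accuracy samplers are known with dimension dependence $d^{1/3}$ and $d^{1/5}$ (Chen et al., 2026a,b), and $d^{o(1)}$ queries suffice at constant accuracy for well-conditioned targets (OpenAI, 2026). Corollary 3 shows that exponents below $\frac13$ cannot be obtained on $\mathcal F_{k,d}$ from strong error bounds.

Section 2 fixes notation and motivates the optimal method. Section 3 states the main steps of the analysis, and the appendices contain the proofs.

## 2. Notation, definitions and derivation of the method

### 2.1 Normalisation and constants

Replacing $x_t$ by $x_{Tt}/(T\sqrt u)$ only changes the constants in Definition 1. We therefore take $u=T=1$ and write $\sigma=\sqrt{2\gamma}$.

Constants $c,C>0$ depend only on $k,m,M_1,\dots,M_k,\gamma$ and may change between lines. We set

$$L:=\big\lceil(L_0+\log(dN))^2\big\rceil,$$

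where the large constant $L_0$ is chosen after all the others. We write $X\lesssim Y$ if $X\le L^CY$. A quantity is *negligible* if it is at most $(dNL)^Ce^{-cL}$. For large $L_0$, such a quantity is smaller than any prescribed negative power of $dNL$. Note that $\mathcal R\ge N^{-k-1/2}$.

Derivatives carry the operator norm. The tensors to which they are applied carry the dual (projective) norm, so that $|D^rF(x)[P]|\le\|D^rF(x)\|\,\|P\|$.

### 2.2 Time scales

Divide $[0,1]$ into $N$ equal steps. A *block of level $j$* is one of the consecutive groups of $d^j$ steps, the last of which may be shorter. Define

$$h_j:=d^j/N,\qquad \rho_j:=\sqrt d\,h_j,\qquad \Delta_j:=\sqrt d\,h_j^{3/2}.$$

Over a block of level $j$, the diffusion travels a distance of about $\rho_j$ and departs from its chord by about $\Delta_j$. Put

$$a_0:=1,\qquad a_1:=\Delta_0,\qquad a_{r+1}:=a_r\Delta_{r-1}\quad(r\ge1).$$

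For $N\ge\sqrt d$, equation (2) then becomes

$$\mathcal R=N^{-1/2}\max\Big\{\rho_0^k,\ \max_{2\le q\le k,\ \rho_{q-2}\le1}a_q\min(1,\rho_{q-1})^{k-q}\Big\}. \tag{3}$$

When a new term enters this maximum, it is no larger than the preceding one. Hence $\mathcal R$ is a continuous, piecewise power function of $N\in[1,\infty)$, with exponents in $[-C,-\frac32]$.

### 2.3 Derivation of the method

Picard iteration reduces (1) to integrating $F=\nabla f$ along a known path. We do this by stratified sampling, with a Taylor expansion as a control variate.

Recovering the tensor $D^rF$ at one point takes $O(d^r)$ evaluations, but a single contraction $D^rF[P]$ takes only $O(d^{r-1})$. We can therefore afford the integrated term of degree $r$ once per block of level $r-1$. This suggests centring each term of the expansion on a different chord. Stopping before degree $q$ then leaves a remainder of size $a_q$.

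The expansion is of Abel–Goncharov type (see Cavaretta et al., 1980). Reusing a derivative over a dimension-dependent number of steps is familiar from lazy Hessian methods (Doikov et al., 2023).

## 3. Error analysis

The proof of Theorem 2 has four parts.

- We bound the error of the method outlined above.
- We perturb a quadratic potential by a Gaussian trigonometric polynomial. Any accurate method must then approximate the Fourier transform of the trajectory by a short exponential sum.
- A matrix rank argument shows that such sums cannot beat the first term in (3).
- A counting argument, combined with a density bound for the moments of the trajectory, gives the remaining terms.

### 3.1 The upper bound

We allow a known linear force to be treated exactly, as this will be needed for the lower bound.

**Theorem 4 (Local error bound).** Let $f\in\mathcal F_{k,d}$, let $\mu\in[0,M_1]$ be known and put $F(x)=\nabla f(x)-\mu x$. Suppose $F,DF,\dots,D^{k-1}F$ are $A$-Lipschitz. There is a method with budget $CLN$ which returns a path $X$ and a velocity $V_1$ such that, for every deterministic $(x_0,v_0)$,

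$$\sup_{t\le1}\|X_t-x_t\|_{\mathbb L_2}+\|V_1-v_1\|_{\mathbb L_2}\lesssim\big(A\mathcal R+2^{-L}\sqrt d\,\big)\Big(1+\frac{|v_0|+|\nabla f(x_0)|}{\sqrt d}\Big)^k.$$

This is proved in Appendix B, together with the upper bound in Theorem 2.

### 3.2 Reduction to exponential sums

For the lower bounds, we take $\mu=\frac12(m+M_1)$. Let $\pi_0$ be the stationary law for the potential $\frac\mu2|x|^2$ and let $y$ be the corresponding stationary position process. Its coordinates are independent Gaussian processes.

Let $\Gamma$ solve $\Gamma''+\gamma\Gamma'+\mu\Gamma=0$ with $\Gamma(0)=0$ and $\Gamma'(0)=1$, and put $\psi(t)=\Gamma(1-t)$. Since $\gamma^2>4\mu$, we have $0\le\psi\le C$ on $[0,1]$ and $\psi\ge c$ on $[0,\frac12]$.

Given a length $0<\ell\le1$, consider the frequencies

$$\omega=r\eta/\ell,\qquad r\in\{\pm1,\dots,\pm kL\},\quad\eta\in\{\pm1\}^d.$$

Let $\|\cdot\|_\omega$ be the $L^2$ norm for the uniform distribution of $(r,\eta)$. Let $N'\le CLN$ be $N$ plus the budget in Theorem 4. For a path $x$ and a coordinate $a$, define

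$$\Phi_a[x]:=\omega_a\int_0^1\psi(t)e^{\mathrm i\omega\cdot x_t}dt,\qquad \mathcal D_a(x):=\inf_{c_i,p_i\in\mathbb R^d}\Big\|\Phi_a[x]-\sum_{i=1}^{N'}(c_i\cdot\omega)e^{\mathrm i\omega\cdot p_i}\Big\|_\omega. \tag{4}$$

**Theorem 5 (Reduction).** Suppose that $\ell^{k+1}\,\mathbb E\mathcal D_1(y)\gtrsim\mathcal R$ for some $0<\ell\le1$. Then there is a probability distribution on $\mathcal F_{k,d}$ under which every method with budget $N$ has root mean square error $\gtrsim\mathcal R$.

The proof is in Appendix D.

### 3.3 Lower bounds for exponential sums

**Theorem 6 (Rank barriers).** Suppose $d\ge L$ and $N\ge\sqrt d$.

(a) If $\ell=L^{-4}\rho_0$, then $\mathbb E\mathcal D_1(y)\gtrsim\ell^{-1}N^{-1/2}$.

(b) If $2\le q\le k$, $\rho_{q-2}\le1$ and $\ell=L^{-5}\min(1,\rho_{q-1})$, then $\mathbb E\mathcal D_1(y)\gtrsim\ell^{-q-1}a_qN^{-1/2}$.

After multiplication by $\ell^{k+1}$, these are the terms of (3), up to powers of $L$. The proof is in Appendix C.

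## 4. Conclusion and future work

We have found the optimal strong error for ULD as a joint function of dimension, smoothness and the number of gradient evaluations. Smoothness only starts to help after about $\sqrt d$ evaluations per unit time. The costs $\sqrt d/\varepsilon^{1/p}$ obtained by Scott et al. (2025) can be continued as far as $p=\frac{17}4$ and no further.

Our upper bound counts gradient evaluations only. It uses the full Brownian path and finite differences in exact arithmetic, and we have not tested it numerically. It remains to find practical schemes with the same rates and to remove the logarithms. We have also not tracked the condition number or treated stronger tensor norms.

## Appendix A. Preliminary theorems

**Lemma 7 (Taylor expansion with moving centres).** Let $x,p_0,\dots,p_{r-1}\in\mathbb R^d$ satisfy $|x-p_i|\le\delta_i$, where $\delta_0\le\dots\le\delta_{r-1}$. There are tensors $P_i$, depending only on these points, with $\|P_i\|\le2^i\delta_0\cdots\delta_{i-1}$ and

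$$\Big\|G(x)-\sum_{i<r}D^iG(p_i)[P_i]\Big\|\le2^rA\,\delta_0\cdots\delta_{r-1}$$

for every vector- or tensor-valued $G$ such that $D^{r-1}G$ is $A$-Lipschitz.

*Proof.* Let $U_i$ be independent and uniform on $[0,1]$. Set $\xi_0=x$, $\xi_{i+1}=p_i+U_i(\xi_i-p_i)$, $\Pi_i=\bigotimes_{j<i}(\xi_j-p_j)$ and $P_i=\mathbb E\Pi_i$. By induction $|\xi_i-x|\le\delta_i$, so $|\xi_i-p_i|\le2\delta_i$. For $i<r-1$, the fundamental theorem of calculus gives

$$\mathbb E\,D^iG(\xi_i)[\Pi_i]=D^iG(p_i)[P_i]+\mathbb E\,D^{i+1}G(\xi_{i+1})[\Pi_{i+1}].$$

Sum these identities and use the Lipschitz bound at $i=r-1$. ∎

**Lemma 8 (Removing lower order terms).** Let $P$ be a polynomial of degree at most $r$, and let $P_r$ be its homogeneous part of degree $r$. If $\xi,\xi'$ are independent standard Gaussian vectors and $\zeta=\frac12(\xi-\mathrm i\xi')$, then

$$\mathbb E\log|P(\xi)|\ge\mathbb E\log|P_r(\zeta)|.$$

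*Proof.* For $|z|=1$, the vector $z\zeta+z^{-1}\bar\zeta$ has the same law as $\xi$. The function $z^rP(z\zeta+z^{-1}\bar\zeta)$ is a polynomial in $z$ of degree at most $2r$, and its coefficient of $z^{2r}$ is $P_r(\zeta)$. By Jensen's formula, the average of its log-modulus over the unit circle is at least $\log|P_r(\zeta)|$. Now take expectations. ∎

**Lemma 9 (Covering a polynomial image).** Let $\Psi:\mathbb R^P\to\mathbb R^D$ have polynomial components of degree at most $r$, and let $0<\delta\le R$. Then $\Psi(\mathbb R^P)\cap[-R,R]^D$ is covered by $(CrDR/\delta)^P$ cubes of side $\delta$.

*Proof.* A family of $M$ polynomials of degree at most $r$ in $P$ variables takes at most $(CrM)^P$ sign patterns in $\{-1,0,1\}^M$ (Warren, 1968; Pollack and Roy, 1993). Apply this to the polynomials $\Psi_i-j\delta$ with $|j|\le R/\delta$. Within $[-R,R]^D$, each pattern confines $\Psi$ to one cube. ∎

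Maiorov (1999) used such counts to prove lower bounds for ridge approximation.

## Appendix B. Upper bounds

If $N<\sqrt d$, we replace $k$ by $1$, which does not change $\mathcal R$. If $k=1$, set $Q=1$. Otherwise, let $Q\ge2$ be the largest $q\le k$ with $\rho_{q-2}\le1$. Writing $r'=\max(r-1,0)$, we have

$$E:=a_Q+\sum_{r<Q}a_r\rho_{r'}^{\,k-r}\le C\sqrt N\,\mathcal R. \tag{5}$$

Indeed, $\Delta_0\le\rho_0$, and either $Q=k$ or $\rho_{Q-1}>1$. We only use levels $j\le\max(Q-2,0)$, each of which has at most $2N/d^j$ blocks.

For a path $x$, let $\lambda_j$ be its piecewise linear interpolant at the endpoints of the blocks of level $j$. For $\nu\ge1$, let $\mathcal K_\nu$ be the set of $\nu\sqrt d$-Lipschitz paths with $|x_t-\lambda_j(t)|\le\nu\Delta_j$ for all $t$ and all these levels. This set is closed and convex in $L^2([0,1];\mathbb R^d)$.

**Lemma 10 (Quadrature).** Let $x\in\mathcal K_\nu$ be known, and let $F$ be as in Theorem 4. From one set of $CN$ evaluations of $F$, we can estimate $\int_0^1F(x_s)ds$ and all the integrals $\int_0^t(t-s)F(x_s)ds$, $t\le1$, each with $\mathbb L_2$ error at most $CA\nu^k\mathcal R$.

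*Proof.* **Cost of derivatives.** For $r<k$ and unit vectors $u_i$, a mixed finite difference with increment $\delta$ gives $D^rF(p)[u_1,\dots,u_r]$ with error at most $rA\delta$ from $2^r$ evaluations. So the full tensor $D^rF(p)$ costs $Cd^r$ evaluations. For $r\ge1$, any $r$-tensor $P$ is a sum of $d^{r-1}$ elementary tensors, as one sees by expanding its first $r-1$ factors in a basis. Hence $D^rF(p)[P]$ costs $Cd^{r-1}$ evaluations.

The estimator below is linear in these derivatives, with coefficients bounded in terms of $\nu,d,N$. Taking $\delta$ small enough, we may treat the derivatives as exact.

**Control variates.** On each block of level $j$, let $J_{r,j}$ be the polynomial interpolant of $s\mapsto D^rF(\lambda_j(s))$ at $k$ equally spaced nodes. Since $\lambda_j$ is affine there, with speed at most $\nu\sqrt d$,

$$\|J_{r,j}(s)-D^rF(\lambda_j(s))\|\le CA(\nu\rho_j)^{k-r}. \tag{6}$$

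Apply Lemma 7 at $x_s$ with centres $p_r=\lambda_{r'}(s)$ and radii $\nu\Delta_{r'}$. This gives known tensors with $\|P_r(s)\|\le C\nu^ra_r$. By (6),

$$F(x_s)=\sum_{r<Q}H_r(s)+R(s),\qquad H_r:=J_{r,r'}[P_r],\qquad|R(s)|\le CA\nu^kE. \tag{7}$$

**Pointwise substitutes.** We compute $J_{j,j}$ in full at every level $j$, at a total cost of $CN$. In particular, $\widetilde H_0:=H_0$ is known.

For $1\le r<Q$, apply Lemma 7 to $D^rF$ at the point $\lambda_{r-1}(s)$, with centres $\lambda_j(s)$ and radii $2\nu\Delta_j$ for $j=r,\dots,Q-2$. In the resulting expansion, replace $D^jF(\lambda_j(s))$ by $J_{j,j}(s)$ and contract with $P_r(s)$. This defines a known function $\widetilde H_r$, where $\widetilde H_{Q-1}=0$ because the expansion is empty. By (6),

$$|H_r-\widetilde H_r|\le CA\nu^ka_r\Big(\rho_{r-1}^{k-r}+\sum_{j=r}^{Q-2}\Delta_r\cdots\Delta_{j-1}\,\rho_j^{k-j}+\Delta_r\cdots\Delta_{Q-2}\Big),$$

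with empty products equal to one. We have $h_{r-1}^{3/2}\le\min(1,\Delta_{r-1})$ and $a_r\Delta_{r-1}\cdots\Delta_{j-1}=a_{j+1}$. Also $\rho_j\le1$ in the sum. Therefore

$$h_{r-1}^{3/2}\,|H_r-\widetilde H_r|\le CA\nu^kE. \tag{8}$$

**The estimator.** Draw one uniform time $\Theta_n$ independently in each step, and let $\Xi=ds-\frac1N\sum_n\delta_{\Theta_n}$. By independence, every deterministic $G$ satisfies

$$\mathbb E\Big|\int G\,d\Xi\Big|^2\le\frac1N\int_0^1|G|^2ds. \tag{9}$$

Let $w(s)=(t-s)_+$ and let $B_r$ be the block of level $r'$ containing $t$. We estimate $\int w(s)F(x_s)ds$ by

$$\frac1N\sum_nw(\Theta_n)F(x_{\Theta_n})+\sum_{r<Q}\Big(\int_{[0,1]\setminus B_r}wH_r\,d\Xi+\int_{B_r}w\widetilde H_r\,d\Xi\Big).$$

The weight $w$ is affine on every block $B\ne B_r$ of level $r'$. So to evaluate the estimator for all $t$, we need only know $\int_BH_r\,d\Xi$ and $\int_BsH_r\,d\Xi$ for each block. Each is a sum of $k$ contractions $D^rF(p)[P]$ with $P$ known. The total cost is therefore $CN$.

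The error of the estimator is

$$\int wR\,d\Xi+\sum_{1\le r<Q}\int_{B_r}w(H_r-\widetilde H_r)\,d\Xi.$$

Since $\int_{B_r}w^2ds\le h_{r-1}^3$, the bound follows from (5) and (7)–(9). For $w=1$, the same argument applies with no exceptional block. ∎

**Proof of Theorem 4.** The method first computes

$$\nu:=C+\frac C{\sqrt d}\Big(|v_0|+|\nabla f(x_0)|+\sup_{s,t\le1}\frac{|W_t-W_s|}{\max(|t-s|,h_0)^{1/2}}\Big).$$

For suitable $C$, Grönwall's inequality gives $|v_t|\le\nu\sqrt d$ and $|v_t-v_s|\le\nu\sqrt d\max(|t-s|,h_0)^{1/2}$. Hence the solution $x$ lies in $\mathcal K_\nu$. It is the fixed point of

$$\mathcal P(x)_t=x_0+t(v_0+\gamma x_0)+\sigma\int_0^tW_s\,ds-\int_0^t\big(\gamma+\mu(t-s)\big)x_s\,ds-\int_0^t(t-s)F(x_s)\,ds,$$

where $x_0$ and $v_0$ are the given initial values.

We have $|\mathcal P(x)_t-\mathcal P(x')_t|\le(\gamma+M_1)\int_0^t|x_s-x_s'|ds$. So $\mathcal P$ is a $\frac12$-contraction on the Hilbert space $L^2(e^{-4(\gamma+M_1)t}dt)$.

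Let $\widehat{\mathcal P}$ be $\mathcal P$ with its last integral estimated by Lemma 10, using fresh randomness each time. Start from the constant path $X^0=x_0$, and let $X^{i+1}$ be the projection of $\widehat{\mathcal P}(X^i)$ onto $\mathcal K_\nu$. The projection is nonexpansive and fixes $x$. Conditionally on $W$, the root mean square error in the Hilbert norm after $L$ iterations is therefore at most

$$2^{-L}\nu\sqrt d+CA\nu^k\mathcal R.$$

The output $X=\widehat{\mathcal P}(X^L)$ satisfies this bound at each time, up to a constant. So does the estimate $V_1$ obtained from

$$v_1=v_0-\gamma(x_1-x_0)+\sigma W_1-\int_0^1\big(\mu x_s+F(x_s)\big)ds$$

by using $X_1$ for $x_1$ and applying Lemma 10 along $X^L$.

By the Brownian modulus of continuity, the supremum in the definition of $\nu$ has $\mathbb L_{2k}$ norm at most $C\sqrt{d\log(2N)}$. Averaging over $W$ completes the proof. ∎

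**Proof of the upper bound in Theorem 2.** Under $\pi_f$, both $|v|$ and the distance from $x$ to the minimiser of $f$ have Gaussian tails beyond $C\sqrt d$, by strong log-concavity. Theorem 4 with $\mu=0$ therefore gives an error $\lesssim\mathcal R$ on $[0,1]$.

For later times, we use the norm $|(x,v)|_*^2=|v|^2+|\gamma x+v|^2$ of Dalalyan and Riou-Durand (2020). Let $(\xi,\upsilon)$ be the difference of two synchronously coupled solutions, and put $p=\gamma\xi+\upsilon$. For some symmetric matrix $mI\preceq H\preceq M_1I$,

$$\tfrac12\tfrac{d}{dt}|(\xi,\upsilon)|_*^2=-\gamma|\upsilon|^2+\gamma^{-1}(\upsilon\cdot H\upsilon-p\cdot Hp)\le-\tfrac m\gamma|(\xi,\upsilon)|_*^2.$$

Run the method on successive unit intervals. At integer times, project its state onto the $|\cdot|_*$-ball with centre $(x_0,0)$ and radius $L\sqrt d$. The distance from the stationary solution to this ball is negligible in $\mathbb L_2$, uniformly in time. For initial states in the ball, the last factor in Theorem 4 has $\mathbb L_2$ norm $\lesssim1$.

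The errors at integer times thus satisfy $E_{n+1}\le e^{-m/\gamma}E_n+L^C\mathcal R$. So they are $\lesssim\mathcal R$, and Theorem 4 and contractivity give the same bound between integer times.

Finally, to meet a budget of $N$, we run the method with $N$ replaced by $\lfloor N/(CL)\rfloor$. By Section 2.2, this changes $\mathcal R$ by at most $L^C$. If $N<CL$, the constant output $x_0$ has error at most $C\sqrt d\lesssim\mathcal R$. ∎

## Appendix C. Rank barriers

We assume throughout that $d\ge L$ and $N\ge\sqrt d$. The variance of $y^i_t-y^i_s$ lies between $c|t-s|^2$ and $|t-s|^2$ for $s,t\in[0,1]$. A centred Gaussian $Z$ satisfies $\mathbb E\cos^2Z=\frac12(1+e^{-2\operatorname{Var}Z})$. So, for a set $I$ of at least $cd$ coordinates and an integer $r\neq0$,

$$\mathbb E\prod_{i\in I}\cos^2\frac{r(y_t^i-y_s^i)}{\ell}\le e^{-cd\min(1,|t-s|^2/\ell^2)}\le e^{-cL}\qquad\text{if }\ |t-s|\ge\frac{L\ell}{8\sqrt d}. \tag{10}$$

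### C.1 Proof of Theorem 6(a)

Put $\tau=\ell/\sqrt d=L^{-4}/N$. Split the coordinates into two sets $I',I''$ whose sizes differ by at most one, with $1\in I'$.

Restrict to $r=1$, and regard a function of $\eta=(\eta',\eta'')$ as the kernel of an operator from $L^2(\eta'')$ to $L^2(\eta')$. Each term $(c_i\cdot\eta)e^{\mathrm i\eta\cdot p_i/\ell}$ has rank at most two.

Let $\mathsf A$ be the operator given by $\Phi_1[y]$, and let $\mathcal H$ be its squared Hilbert–Schmidt distance from the operators of rank at most $2N'$. The restriction to $r=1$ and the singular value decomposition give, respectively,

$$\mathcal D_1(y)^2\ge\frac{\mathcal H}{2kL},\qquad\|\mathsf A\|_{\rm HS}^2\ge\mathcal H\ge\|\mathsf A\|_{\rm HS}^2-2N'\|\mathsf A\|_{\rm op}^2. \tag{11}$$

Let $K_I$ be the operator on $L^2[0,1]$ with kernel $\prod_{i\in I}\cos((y^i_t-y^i_s)/\ell)$, and write $K=K_{I'\cup I''}$. The part of this kernel with $|t-s|\le L\tau$ has operator norm at most $2L\tau$. By (10), the rest has negligible expected squared Hilbert–Schmidt norm. Thus $\mathbb E\|K_I\|_{\rm op}^2\le CL^2\tau^2$ for $I=I',I'',I'\cup I''$.

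The operator $K_I$ is the Gram operator of the functions $\eta_I\mapsto e^{\mathrm i\eta_I\cdot y_t^I/\ell}$. Factoring $\mathsf A$ through $L^2[0,1]$ therefore gives

$$\|\mathsf A\|_{\rm op}^2\le C\ell^{-2}\|K_{I'}\|_{\rm op}\|K_{I''}\|_{\rm op},\qquad\|\mathsf A\|_{\rm HS}^2=\ell^{-2}\langle\psi,K\psi\rangle.$$

The expected kernel of $K$ is at least $e^{-|t-s|^2/(2\tau^2)}$, so $\mathbb E\|\mathsf A\|_{\rm HS}^2\ge c\tau\ell^{-2}$. On the other hand, $N'\,\mathbb E\|\mathsf A\|^2_{\rm op}\le C\tau\ell^{-2}/L$. By (11),

$$\mathbb E\mathcal H\ge c\tau\ell^{-2},\qquad\mathbb E\mathcal H^2\le CL^2\tau^2\ell^{-4}.$$

Hölder's inequality now gives $\mathbb E\sqrt{\mathcal H}\ge(\mathbb E\mathcal H)^{3/2}(\mathbb E\mathcal H^2)^{-1/2}\gtrsim\sqrt\tau/\ell$, as required. ∎

### C.2 Proof of Theorem 6(b)

**Step 1: windows.** Put $d_0=\lfloor d/(q+2)\rfloor$ and choose disjoint sets $I_0,\dots,I_q\subset\{2,\dots,d\}$ of size $d_0$. Define

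$$n_0=\Big\lceil\frac{\sqrt d}{L\ell}\Big\rceil,\qquad b=\Big\lceil\frac{L^3N}{n_0d_0^{\,q-2}}\Big\rceil,\qquad n=n_0\,b\,d_0^{\,q-2}.$$

The number $n_0$ is within a factor of two of $L^4\max(\sqrt d,N/d^{q-1})$, and $N\ge d^{q-3/2}$. It follows that

$$1\le b\le d_0,\qquad L^3N\le n\le CL^4N. \tag{12}$$

For $0\le w<n_0$, the *window* $B_w\subset[0,\frac12]$ starts at $t_w=w/(2n_0)$ and has length $\tau_0=1/(L^2n_0)$. Times in different windows satisfy the condition in (10).

Outside an event of negligible probability, $\sup_t|\dot y_t|\le C\sqrt d$. In that case,

$$|y_t-y_{t_w}|\le C\ell/L\qquad\text{for all }w\text{ and all }t\in B_w. \tag{13}$$

For $\alpha\in I_1\times\dots\times I_q$, define the moments

$$S_{w,\alpha}:=\int_{B_w}\psi(t)\prod_{j=1}^q\big(y_t^{\alpha_j}-y_{t_w}^{\alpha_j}\big)\,dt.$$

**Step 2: recovering the moments from $\Phi_1[y]$.** Let $\mathrm{As}$ be the Taylor polynomial of $\arcsin$ containing the terms of degree less than $L$. Put

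$$\phi(\theta):=\frac{\mathrm{As}(\sin\theta)^q}{q!}=\sum_{|r|\le kL}\phi_re^{\mathrm ir\theta}.$$

The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence $|\phi|\le C$ and $|\phi(\theta)-\theta^q/q!|\le C|\theta|^L$ for all real $\theta$.

Write $\eta_\alpha=\prod_j\eta_{\alpha_j}$. For a function $G(r,\eta)$, define the vector $\Lambda G$ by

$$(\Lambda G)_{w,\alpha}:=\ell^{q+1}\sum_{r\ne0}\frac{\phi_r}{r}\,\mathbb E_\eta\big[\eta_1\eta_\alpha\,e^{-\mathrm ir\eta\cdot y_{t_w}/\ell}\,G(r,\eta)\big].$$

Since $\mathbb E_\eta\eta_\alpha=0$, the vector $U:=\Lambda\Phi_1[y]$ has entries

$$U_{w,\alpha}=\ell^q\int_0^1\psi(t)\,\mathbb E_\eta\Big[\eta_\alpha\,\phi\Big(\frac{\eta\cdot(y_t-y_{t_w})}\ell\Big)\Big]dt. \tag{14}$$

Let $\bar S_{w,\alpha}$ be the contribution to (14) from times outside all the windows. We claim that there is an event $\Omega_0$, whose complement has negligible probability, on which

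$$|U-S-\bar S|\ \text{ is negligible},\qquad|\Lambda G|\le L\,\ell^{q+1}\|G\|_\omega\quad\text{for all }G. \tag{15}$$

For $z\in\mathbb R^d$, we have $\mathbb E_\eta[\eta_\alpha(\eta\cdot z)^q]/q!=\prod_jz_{\alpha_j}$ and $\mathbb E_\eta|\eta\cdot z|^L\le(\sqrt L|z|)^L$. By (13), the contribution of $B_w$ to (14) therefore differs negligibly from $S_{w,\alpha}$.

On any other window, average first over the signs indexed by $I_0$. This bounds the expectation in (14) by

$$\sum_{r\ne0}|\phi_r|\prod_{i\in I_0}\big|\cos\big(r(y^i_t-y^i_{t_w})/\ell\big)\big|.$$

Equation (10), Markov's inequality and a union bound over the at most $(dNL)^C$ indices prove the first part of (15).

For the second part, the functionals $G\mapsto(\Lambda G)_{w,\alpha}$ have squared norm at most $CL\ell^{2q+2}$. Those belonging to the same window are orthogonal. For different windows, averaging over $I_0$ bounds their inner products by the same products of cosines, which are again negligible. Bounding the Gram matrix by its row sums proves (15).

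**Step 3: a density bound for the moments.** We construct nested generations of intervals, with the windows as generation $0$. To obtain generation $j$, divide the middle third of each interval of generation $j-1$ into $b_j$ equal parts, where

$$b_1=b,\qquad b_j=d_0\quad(2\le j\le q-1),\qquad b_q=1.$$

Let $\tau_j$ be the length of the intervals of generation $j$. By (12),

$$\tau_j\gtrsim h_{q-1-j}\quad(1\le j<q),\qquad\tau_q\gtrsim h_0. \tag{16}$$

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac13,\frac23]$. Let $\chi_B$ be its rescaling to an interval $B$. For $B$ of generation $j$, choose $s_j>0$ so that

$$u_B:=s_j\sigma^{-1}(\chi_B''+\gamma\chi_B'+\mu\chi_B)$$

has unit $L^2$ norm. Then $s_j\ge c\tau_j^{3/2}$.

The variables $\xi_{B,i}=\int u_B\,dW^i$, for $1\le j\le q$, $B$ of generation $j$ and $i\in I_j$, are independent standard Gaussians. By linearity of the equation for $y$,

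$$y^i_t=\bar y^i_t+s_j\sum_{B\text{ of generation }j}\xi_{B,i}\,\chi_B(t)\qquad(i\in I_j),$$

where $\bar y$ is independent of all the $\xi_{B,i}$. We set $\bar y^i=y^i$ for the remaining coordinates. Both $\Lambda$ and $\bar S$ depend only on $\bar y$.

Now fix $I\subset I_1$ of size $b$ and retain only the indices with $\alpha_1\in I$. This gives a vector $S^I\in\mathbb R^D$, where $D=nd_0$. Conditionally on $\bar y$ and the earlier generations, $S^I$ is affine in the $D$ variables of generation $q$. Its linear part is block diagonal, with $d_0$ copies of $s_q(Z^w)^\top$ for each window, where

$$Z^w_{B,(\alpha_1,\dots,\alpha_{q-1})}=\int\psi\,\chi_B\prod_{j<q}\big(\bar y_t^{\alpha_j}-\bar y_{t_w}^{\alpha_j}+s_j\xi_{B^{(j)},\alpha_j}\big)\,dt.$$

Here $B\subset B_w$ has generation $q$ and $B^{(j)}$ is its ancestor of generation $j$. We have used that $\chi_{B^{(j)}}=1$ on $B$.

The matrix $Z^w$ is square, of size $n/n_0$. As a polynomial in $\xi$, its determinant has top degree part

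$$\det\Big[\Big(\int\psi\chi_B\Big)\prod_{j<q}s_j\,\xi_{B^{(j)},\alpha_j}\Big]. \tag{17}$$

We evaluate (17) at the complex Gaussian vector $\zeta$ of Lemma 8. Let $Y_j$ be the square matrix with entries $\prod_{i\le j}\zeta_{B^{(i)},\alpha_i}$, whose rows are the intervals $B\subset B_w$ of generation $j$, and let $Y_0=1$. Then $Y_j$ is the product of a block diagonal matrix, with $b_j\times b_j$ complex Gaussian blocks, and $Y_{j-1}\otimes\mathrm{Id}_{b_j}$.

The squared modulus of the determinant of such a block is distributed as a product of independent variables $\frac14\chi^2_{2i}$, $1\le i\le b_j$. So its expected log-modulus is at least $b_j\log(c\sqrt{b_j})$. Consequently, passing from $Y_{j-1}$ to $Y_j$ adds at least $\log(c\sqrt{b_j})$ to the expected log-determinant per row.

Since $\int\psi\chi_B\ge c\tau_q$, Lemma 8 shows that $\mathbb E\mathcal Y\ge0$, where

$$\mathcal Y:=\frac1n\sum_w\log|\det Z^w|-\log\Big(c\,\tau_q\prod_{j<q}\sqrt{b_j}\,\tau_j^{3/2}\Big).$$

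Bounding each determinant by the size of its entries gives $\|\mathcal Y_+\|_{\mathbb L_2}\le C\log(dNL)\le L$. Therefore

$$0\le\mathbb E\mathcal Y\le-\mathbb P(\mathcal Y<-1)+L\,\mathbb P(\mathcal Y\ge-1)^{1/2},$$

and so $\mathbb P(\mathcal Y\ge-1)\ge cL^{-2}$. On this event, the conditional density of $S^I$ is at most $\delta^{-D}$, where

$$\delta:=c\,\tau_q^{5/2}\prod_{j<q}\sqrt{b_j}\,\tau_j^{3/2}.$$

**Step 4: counting.** Let $\mathcal V^I\subset\mathbb R^D$ be the set of vectors $(\Lambda G)^I$, where $G$ ranges over the sums in (4). This set depends only on $\bar y$. Its entries are real polynomials, of degree at most $kLd+1$, in the $3dN'$ numbers $c_i^a$, $\cos(p_i^a/\ell)$ and $\sin(p_i^a/\ell)$.

By (14), $U^I\in[-C,C]^D$. Put $\kappa=1/100$. By Lemma 9 and (12), the points of $\mathcal V^I$ within distance $\kappa\delta\sqrt D$ of this cube are covered by at most

$$(dNL)^{CdN'}\le e^{CL^2Nd}\le e^D$$

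cubes of side $\kappa\delta$.

Suppose that $\Omega_0$ occurs and $\operatorname{dist}(U^I,\mathcal V^I)<\kappa\delta\sqrt D$. By (15), $S^I+\bar S^I$ then lies within $3\kappa\delta\sqrt D$ of the centre of one of these cubes. A ball of this radius has volume at most $(15\kappa\delta)^D$. On $\{\mathcal Y\ge-1\}$, the conditional probability of lying in one of the balls is therefore at most $(15e\kappa)^D\le\frac12$. It follows that

$$\mathbb E\big[1_{\Omega_0}\operatorname{dist}(U^I,\mathcal V^I)\big]\ge cL^{-2}\delta\sqrt D.$$

Apply this to $\lfloor d_0/b\rfloor$ disjoint sets $I\subset I_1$. Their squared distances add. By (15) and Jensen's inequality for the Euclidean norm,

$$\ell^{q+1}\,\mathbb E\mathcal D_1(y)\gtrsim\sqrt{d_0/b}\ \delta\sqrt D=c\sqrt n\,\tau_q\prod_{j=1}^q\sqrt{d_0}\,\tau_j^{3/2}\gtrsim N^{-1/2}a_q,$$

where the last step uses (12) and (16). ∎

## Appendix D. Global lower bounds

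**Proof of Theorem 5.** Let $\xi_\omega,\xi'_\omega$ be independent standard Gaussians, indexed by the pairs $(r,\eta)$. Define

$$g(x)=(2kL\,2^d)^{-1/2}\sum_{(r,\eta)}\big(\xi_\omega\cos(\omega\cdot x)+\xi'_\omega\sin(\omega\cdot x)\big).$$

For $0\le j\le k+1$, consider the Gaussian process $\nabla^jg(x)[u,\dots,u]$ on $[0,2\pi\ell]^d\times S^{d-1}$. By Khintchine's inequality, its standard deviation is at most $C(L/\ell)^j$ and its canonical metric is at most

$$C(L/\ell)^j\big(|u-u'|+L|x-x'|/\ell\big).$$

Dudley's entropy bound, Gaussian concentration and periodicity give $\sup_x\|\nabla^jg(x)\|\le C(L/\ell)^j\sqrt{dL}$. This bound holds in $\mathbb L_4$, and also with probability at least $1-e^{-L}$.

For a small $A>0$, to be chosen below, set

$$f(x)=\tfrac\mu2|x|^2+\beta g(x),\qquad\beta=A\,\ell^{k+1}d^{-1/2}L^{-k-2}.$$

Let $\mathcal G$ be the event that $\sup_x\|\beta\nabla^jg(x)\|\le A$ for all $0\le j\le k+1$. Its complement has negligible probability, and $f\in\mathcal F_{k,d}$ on $\mathcal G$. The required distribution is the law of $f$ given $\mathcal G$.

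On $\mathcal G$, we have $d\pi_f/d\pi_0\ge e^{-2A}$. It is therefore enough to bound $\|1_{\mathcal G}(\widehat x-x_1)\|_{\mathbb L_2}$ from below when $g$ is unconditioned and $(x_0,v_0)\sim\pi_0$ is independent of $g$. If $y$ has the same initial condition and Brownian motion, then

$$x_1=y_1-\beta\int_0^1\psi(t)\nabla g(x_t)\,dt.$$

The path in this integral depends on $g$. To replace it by a known path, run the method of Theorem 4 after the given method, with $F=\beta\nabla g$. Together they make at most $N'$ evaluations. They produce a path $X$ with

$$\theta:=\sup_t\|1_{\mathcal G}(X_t-x_t)\|_{\mathbb L_2}\le L^CA\mathcal R+\text{negligible}.$$

Put $Y=\beta\int\psi(t)\nabla g(X_t)dt$. On $\mathcal G$, we have $|Y|\le CA$. Let $\widehat Y$ be the projection of $y_1-\widehat x$ onto the ball of radius $CA$, which is a function of the observed data. Then

$$\|1_{\mathcal G}(\widehat x-x_1)\|_{\mathbb L_2}\ge\|Y-\widehat Y\|_{\mathbb L_2}-CA\theta-\text{negligible}, \tag{18}$$

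where the $\mathbb L_4$ bound controls the contribution of $\mathcal G^c$.

Condition on the inputs and on each gradient value in turn. Each new point $p_i$ is determined by the earlier data. So $g$ remains Gaussian, with the covariance it would have if the realised points had been fixed in advance (as in Traub et al., 1988).

A real linear functional $\lambda$ satisfies $\operatorname{Var}\lambda(g)=\|\lambda(e^{\mathrm i\omega\cdot})\|_\omega^2$. By Gaussian regression, the conditional variance of $Y_a$ is thus at least $\beta^2\mathcal D_a(X)^2$. Hence

$$\|Y-\widehat Y\|_{\mathbb L_2}^2\ge\beta^2\sum_a\mathbb E\big[1_{\mathcal G}\mathcal D_a(X)^2\big]. \tag{19}$$

From (4), $|\mathcal D_a(X)-\mathcal D_a(x)|\le C(L/\ell)^2\int_0^1|X_t-x_t|dt$. Since $\beta\sqrt d(L/\ell)^2\le A$, replacing $X$ by $x$ changes the square root of the right side of (19) by at most $CA\theta$.

For fixed $g\in\mathcal G$, the drifts of the two diffusions differ by at most $A$. Girsanov's theorem and the Cauchy–Schwarz inequality give

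$$\big(\mathbb E\mathcal D_a(y)\big)^2\le e^{A^2/\sigma^2}\,\mathbb E\big[\mathcal D_a(x)^2\mid g\big].$$

By symmetry, the left side does not depend on $a$. Combining these estimates with the hypothesis,

$$\|1_{\mathcal G}(\widehat x-x_1)\|_{\mathbb L_2}\ge c\beta\sqrt d\,\mathbb E\mathcal D_1(y)-CA\theta-\text{negligible}\ge\big(AL^{-C_1}-A^2L^{C_2}\big)\mathcal R-\text{negligible}.$$

The constants $C_1,C_2$ do not depend on $A$. Taking $A=L^{-C_1-C_2-1}$ proves the theorem. ∎

For low dimensions, we adapt the bump argument of Bakhvalov (1959) and Cao et al. (2021).

**Lemma 11.** There is a distribution on $\mathcal F_{k,1}$ under which every method with budget $N$ has root mean square error at least $cN^{-k-1/2}$.

*Proof.* Put $\ell=1/(2N)$. With independent uniform signs $\eta_j$ and a small constant $A$, define

$$f'(x)=\mu x+G(x),\qquad G(x)=A\ell^k\sum_{j=0}^{2N-1}\eta_j\,\chi(x/\ell-j).$$

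Then $f\in\mathcal F_{k,1}$ and $d\pi_f/d\pi_0\ge c$, so we may again start from $\pi_0$.

With a fixed positive probability, $y_0<0$, $y_{1/2}>1$ and $1\le\dot y\le5$ on $[0,1]$. Condition on such a path, and put $Y_t=\int_0^t\Gamma(t-s)G(y_s)ds$.

Each sign has a coefficient of size at most $CA\ell^{k+1}$ in $Y_t$, so $\|Y_t\|_{\mathbb L_2}\le CA\ell^{k+1/2}$. Since $|G'|\le CA$, variation of constants and Grönwall's inequality give

$$\|x_1-y_1+Y_1\|_{\mathbb L_2}\le CA^2\ell^{k+1/2}.$$

Each sign has a coefficient of at least $cA\ell^{k+1}$ in $Y_1$. An evaluation reveals at most one sign, so at least $N$ signs remain conditionally independent and uniform. Any estimate of $Y_1$ therefore has error at least $cA\ell^{k+1/2}$. The result follows for small $A$. ∎

**Proof of the lower bound in Theorem 2.** We use the following direct sum property. Split the coordinates into groups and draw an independent potential on each group. The sum of these potentials lies in $\mathcal F_{k,d}$, as its derivatives of order two and higher are block diagonal. A method for the sum gives a method with the same budget for any one group, by simulating the others. Hence lower bounds on the mean square errors add. On unused coordinates, we take the potential $\frac\mu2|x|^2$.

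Suppose first that $N\ge\sqrt d$ and $d\ge L$. Choose $\ell$ in Theorem 6 to correspond to the largest term of (3), and apply Theorem 5.

Suppose next that $N\ge\sqrt d$ and $d<L$. Then (3) gives $\mathcal R\le d^CN^{-k-1/2}\lesssim N^{-k-1/2}$, so Lemma 11 applied to one coordinate is enough.

Finally, suppose that $N<\sqrt d$. Use $\lfloor d/N^2\rfloor$ groups of dimension $N^2$. By the first two cases, each contributes a mean square error $\gtrsim1/N$. Their sum is $\gtrsim dN^{-3}=\mathcal R^2$. ∎

**Proof of Corollary 3.** By Section 2.2, solving $\mathcal R=\varepsilon$ for $N$ gives the optimal cost up to logarithms. Since $\mathcal R=d^{-1/4}$ at $N=\sqrt d$, part 1 follows.

For part 2, note that $a_2=dN^{-3}\le\rho_0^3\le\rho_0^2$ when $N\ge\sqrt d$. Also $a_3=d^3N^{-9/2}\le\rho_0^3$ when $N\ge d^{3/2}$. So the first term of (3) is the largest for $k\le3$.

Part 3 asks when $\mathcal R\lesssim\rho_0^{\,p}$ for all $N\ge\sqrt d$. Taking $d=1$ forces $p\le k+\frac12$. If $k\ge2$, taking $N=d^{3/2}$ along square values of $d$ gives $\mathcal R\ge d^{-17/4}=\rho_0^{17/4}$, which forces $p\le\frac{17}4$.

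Conversely, the first term of (3) equals $d^{-1/4}\rho_0^{k+1/2}$, which settles $k\le3$. For $k\ge4$, the term with $q=2$ equals

$$\rho_0^{17/4}\,\rho_1^{-3/4}\min(1,\rho_1)^{k-2}\le\rho_0^{17/4}.$$

The terms with $q\ge3$ occur only when $N\ge d^{3/2}$, and each is at most $N^{-1/2}a_3=d^3N^{-5}\le\rho_0^{17/4}$. ∎
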